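# Summing the Scores: One Hard Intervention per Node Identifies Linearly Mixed Causal Variables of Any Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based causal representation learning recovers linearly mixed latent variables by making the score differences between environments sparse. This paper asks what the *sum* of these differences reveals about the mixing. With one hard intervention per node, the sum describes an experiment that was never run, in which all latent variables are independent. Three results follow. (i) The latent variables, their graph and their mechanisms are identifiable for arbitrary mechanisms. The variables may be discrete, singular, heavy-tailed, or vectors of unknown dimensions. We require only that the environments have the same null sets and that no intervention leaves an independent factor of its target untouched. Neither condition can be dropped. (ii) For smooth scalar models, linear algebra on the scores recovers the model, even when the sparsest representation is wrong. (iii) For scalar variables, a sample estimator is consistent without any smoothness. Under fourth moments it attains the parametric rate, outside one moment-matching Gaussian case.

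## 1 Introduction

*Independent component analysis* (ICA) recovers latent variables from a linear mixture by using their independence. Its identifiability theory needs almost no regularity: the sources may have any non-degenerate laws, provided at most one is Gaussian (Kagan et al., 1973; Comon, 1994).

*Causal representation learning* (CRL) lets the latent variables depend on each other through a directed acyclic graph (DAG), and uses interventions to make up for the lost independence. Varıcı et al. (2023) introduced the score-based approach to this problem. Let $s^0$ be the observational score and $s^i$ the score after an intervention on node $i$. Their algorithm seeks coordinates in which the differences $s^i-s^0$ are sparsest. This approach and its successors need scalar variables, smooth positive densities, and a condition that rules out cancellations within the differences.

We ask what the *sum of all the differences* says about the representation. Under hard interventions,

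$$s^\star \triangleq s^0+\sum_{i=1}^n (s^i-s^0) \tag{1}$$

is the score of the environment in which every node is intervened at once. That environment is an ICA model with the same mixing matrix. Exponentiating turns (1) into a product of likelihood ratios, which makes sense even when no score exists.

Classical ICA does not finish the argument. It cannot separate Gaussian interventions, group coordinates into vector-valued variables, or match variables to environments. We settle all three points with a rigidity lemma that uses the $n$ sums in which one difference is left out. Our contributions are as follows.

- **Identifiability.** One stochastic hard intervention per node identifies the variables, their dimensions, the DAG and the mechanisms (Theorem 1). No density, moment, non-linearity, non-Gaussianity, faithfulness or genericity condition is used.
- **Recovery from scores.** For smooth scalar models, $O(n^2)$ null-space computations recover the model (Theorem 2).
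- **Recovery from samples.** For scalar models, one estimator is consistent under the same two assumptions. With fourth moments and a mild condition on Gaussian interventions, its error from $N$ samples is $O_P(N^{-1/2})$, however rough the mechanisms are (Theorem 3).

Table 1 compares Theorem 1 with the closest results.

| | Latent variables | Mechanisms | Main further condition |
|---|---|---|---|
| Squires et al. (2023) | Scalar | Linear | Generic interventions |
| Varıcı et al. (2023) | Scalar | Positive $C^1$ densities | Full-rank score differences |
| Varıcı et al. (2025) | Scalar | Positive $C^1$ densities | Non-constant score ratios |
| This paper | Scalar | Arbitrary | Distinct laws, same null sets |
| This paper | Vectors of unknown size | Arbitrary | No idle factor, same null sets |

*Table 1: Identifiability under linear mixing with one stochastic hard intervention per node.*

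## 2 Related Work

**Interventional causal representation learning.** For our setting, the strongest nonparametric result we know is that of Varıcı et al. (2025). They require that, for each parent $j$ of $i$, the ratio of coordinates $j$ and $i$ of the latent score difference is not constant. Varıcı et al. (2024) use a variant of this condition for multi-node interventions. Ahuja et al. (2023) use *do* interventions or conditions on supports. General non-linear mixing has been handled for linear Gaussian latent models (Buchholz et al., 2023) and with two interventions per node (von Kügelgen et al., 2023; Varıcı et al., 2025). Our results do not cover such mixing. Lippe et al. (2022) identify vector-valued variables from time series with known targets, and our Assumption 2 resembles their notion of a minimal causal variable.

**Combining interventions.** Multiplying density ratios to predict unseen combinations of interventions is due to Bravo-Hermsdorff et al. (2023). Varıcı et al. (2025) give the version for scores and note that it does not require CRL. Lemma 1 is a measure-theoretic form of this known identity. To our knowledge, it has not been used to identify the representation.

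**Independent components and subspaces.** Gutch and Theis (2012) study uniqueness of independent subspaces. Our rigidity lemma combines several classical tools: symmetrized scatter matrices (Oja et al., 2006), boundedness of the symmetries of a full law (Billingsley, 1966), the geometry of two subspaces (Halmos, 1969), and the exclusion of zeros used in proofs of the Darmois–Skitovich theorem (Kagan et al., 1973). Our algorithms borrow from ICA by Hessians (Lin, 1997; Theis, 2004) and by characteristic functions (Eriksson and Koivunen, 2003; Chen and Bickel, 2005).

**Estimation from samples.** Acartürk et al. (2024) use kernel score estimators to reach accuracy $\epsilon$ with order $\epsilon^{-4}$ samples. Their bound is non-asymptotic and allows soft interventions, with recovery up to mixing with parents. Ours is asymptotic and needs hard interventions, but gives order $\epsilon^{-2}$ and recovery up to scaling, without smoothness. Lee et al. (2026) give finite-sample guarantees for linear latent models.

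## 3 Problem Setting

**Notations.** We write $[n]\triangleq\{1,\dots,n\}$. The subscripts $<i$, $\le i$, $>i$ and $-i$ select the corresponding nodes, and for subspaces they denote sums. The Fourier transform of a finite signed measure $\nu$ is $\phi_\nu$. A law is *full* if no proper affine subspace carries it. Subspaces $E_1,\dots,E_k$ are *independent under $Q$* if $\phi_Q(\sum_j t_j)=\prod_j\phi_Q(t_j)$ whenever $t_j\in E_j$.

**The data generating process.** Node $i\in[n]$ carries a variable $Z_i\in\mathbb R^{d_i}$, where $d_i\ge1$ is unknown. We observe $X=TZ$, where $T$ has full column rank. The nodes are *scalar* if every $d_i=1$.

**Latent causal structure.** The mechanism of node $i$ is an arbitrary Markov kernel $p_i(\cdot\mid z_{\mathrm{pa}(i)})$, where $\mathrm{pa}(i)$ is its parent set in a DAG $\mathcal G$. Every edge is meant to matter: $p_i$ does not agree, almost surely in all environments, with a kernel that ignores one of the parents.

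**Interventions and environments.** A stochastic hard intervention replaces $p_i$ by a full law $q_i$ on $\mathbb R^{d_i}$. For $S\subseteq[n]$, let $P^S$ be the law of $X$ when the nodes in $S$ are intervened. We observe only $P^0\triangleq P^\emptyset$ and $P^i\triangleq P^{\{i\}}$ for $i\in[n]$. We write $Q\triangleq P^{[n]}$ for the unobserved, fully intervened law.

Each node is named after the environment that targets it. In the analysis we number the environments so that $1,\dots,n$ is a causal order of the true model. No algorithm uses this numbering, and a competing model may have any order.

**Likelihood ratios and scores.** When $P^i\ll P^0$, let $L_i\triangleq dP^i/dP^0$. For smooth positive densities, the score difference is $\delta_i\triangleq s^i-s^0=\nabla\log L_i$.

## 4 Statement of the Objective

**Recovering latent variables.** In all our positive results, Lemma 1 gives $Q\ll P^0$, so the support of $P^0$ spans the image of $T$. We restrict to this span and treat $T$ as an invertible $d\times d$ matrix. Define

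$$E_i\triangleq\{t\in\mathbb R^d:\ t^\top Tz\text{ depends only on }z_i\}.$$

Knowing $E_i$ amounts to knowing $Z_i$ up to an invertible linear map. For scalar nodes, this is the *scaling consistency* of Varıcı et al. (2023).

**Objective.** Given $P^0,\dots,P^n$, or samples from them, recover $E_1,\dots,E_n$ and $\mathcal G$.

## 5 Summed Scores and Their Properties

### 5.1 Assumptions and Properties

**Assumption 1 (Overlap).** The laws $P^0,\dots,P^n$ have the same null sets.

**Definition 1 (Idle Factor).** Suppose an invertible linear change of coordinates writes $Z_i=(Z_i^{a},Z_i^{b})$, where $Z_i^a$ is non-empty and $Z_i^b$ may be empty. We call $Z_i^a$ an *idle factor* if both of the following hold.

1. $Z_i^a$ and $Z_i^b$ are independent under $q_i$.
2. For $P^0$-almost every parent value, $Z_i^a$ has the same law under $p_i$ as under $q_i$.

**Assumption 2 (Effective Interventions).** No node has an idle factor.

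For a scalar node, Assumption 2 says exactly that $P^i\neq P^0$. The first lemma is the general form of (1).

**Lemma 1 (Product Formula).** If $P^i\ll P^0$ for all $i$, then $dP^S=\big(\prod_{i\in S}L_i\big)\,dP^0$ for every $S\subseteq[n]$.

*Proof.* See Appendix A.1.

Once the variables are known, the likelihood ratios give the rest of the model.

**Lemma 2 (Mechanisms and Edges).** Under Assumption 1, $p_i(dz_i\mid z_{\mathrm{pa}(i)})=L_i^{-1}q_i(dz_i)$ almost surely. For $j\ne i$, the following are equivalent:

1. $j\notin\mathrm{pa}(i)$;
2. $L_i$ is almost surely a function of $Z_{-j}$;
3. $Z_j$ and $Z_{-j}$ are independent under $P^{[n]\setminus\{i\}}$.

*Proof.* See Appendix A.2.

The next lemma is our main tool. We will mostly apply it to $\nu_m=P^{[n]\setminus\{m\}}-Q$.

**Lemma 3 (Rigidity).** Let $Q$ be a full law on $\mathbb R^d$. Let $\mathbb R^d=\bigoplus_{i=1}^n E_i=\bigoplus_{i=1}^n E_i'$ be two decompositions, each independent under $Q$. Suppose that for each $m$ there is a finite signed measure $\nu_m$ with the following properties.

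- **(a)** $\phi_{\nu_m}(t+r)=\phi_{\nu_m}(t)\,\phi_Q(r)$ for all $t\in E_{\le m}$ and $r\in E_{>m}$.
- **(b)** $\phi_{\nu_m}$ vanishes on $E'_{-m}$.
- **(c)** If $E_m=F\oplus F_0$, with $F$ and $F_0$ independent under $Q$ and $F_0\ne\{0\}$, then $\phi_{\nu_m}$ does not vanish identically on $E_{<m}\oplus F_0$.

Then $E_m'=E_m$ for every $m$.

*Proof.* See Appendix A.3.

### 5.2 Interpreting the Assumptions

Assumption 1 holds whenever $p_i$ and $q_i$ have positive densities with respect to some measure $\mu_i$. This covers counts, binary variables, bounded variables and variables with an atom at zero. For a vector node, Assumption 2 holds if $P^i\ne P^0$ and $q_i$ does not split into independent linear factors. It also holds if the intervention changes the law of every non-zero linear function of $Z_i$.

**Proposition 1 (Sharpness).**

1. Without overlap, scalar variables need not be identifiable, even if $P^i\ne P^0$ for all $i$.
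2. With only $P^i\ll P^0$ and $P^i\neq P^0$, the DAG need not be identifiable.
3. Suppose Assumption 1 holds, node $i$ has an idle factor smaller than $Z_i$, and some other node is not a descendant of $i$. Then $E_i$ is not identifiable.

*Proof.* See Appendix A.4.

Sparsity of score differences cannot give a theorem of this generality, even for analytic densities.

**Example 1.** Let $p_1=\mathcal N(0,1)$ and $q_1=\mathcal N(1,1)$. Let $q_2$ be the equal mixture of $\mathcal N(\pm\pi/2,1)$. Since $\phi_{q_2}(1)=0$, the function

$$p_2(z_2\mid z_1)=q_2(z_2)\big(1+\tfrac12\cos(z_1+z_2)\big)$$

is a positive conditional density. In the true coordinates, $\delta_1$ and $\delta_2$ have three non-zero coordinates in total. In the wrong coordinates $(z_1,z_1+z_2)$, they have only two. The conditions of Varıcı et al. (2023, 2025) exclude this model, while Assumptions 1 and 2 hold.

## 6 Summed-Score Algorithms

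In this section the nodes are scalar.

### 6.1 Recovery from Scores

Let $\mathcal H(x)$ be the Jacobian of $s^\star$ at $x$. We assume exact access to the linear spans of the values of each $\delta_m$ and of $\mathcal H$. This plays the role of the score oracles of Varıcı et al. (2023).

**Step 1 – Initialize.** Set $R=\emptyset$ and $\mathcal V=\mathbb R^n$.

**Step 2 – Extract one column.** For each $m\notin R$, compute

$$\mathcal K_m=\{u\in\mathcal V: u^\top\delta_m\equiv0\},\qquad \mathcal C_m=\{v\in\mathcal V: u^\top\mathcal Hv\equiv0\ \text{ for all }u\in\mathcal K_m\}.$$

Choose any $m$ with $\dim\mathcal K_m=\dim\mathcal V-1$ and $\mathcal C_m\ne\{0\}$. Let column $\hat T_m$ be a non-zero vector of $\mathcal C_m$. Add $m$ to $R$, replace $\mathcal V$ by $\mathcal K_m$, and repeat until $R=[n]$.

**Step 3 – Read the graph.** For $j\neq m$, draw $j\to m$ if $\hat T_j^\top\delta_m\not\equiv0$.

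The test on $\mathcal K_m$ is a rank-one test of the kind used by Squires et al. (2023). The test on $\mathcal C_m$ comes from the summed score.

### 6.2 Recovery from Samples

We now have $N$ independent samples from each environment. Let $\mathcal B$ be the set of $n\times n$ matrices $H$ with unit rows $h_1,\dots,h_n$. The target is the finite set

$$\mathcal B_\star\triangleq\{H\in\mathcal B:HT\text{ is diagonal}\}.$$

For a function of Fourier variables, $\|\cdot\|$ is its $L^2$ norm under the standard Gaussian law. A hat on a criterion denotes its empirical version. All criteria below are unchanged by flipping the signs of rows.

**Step A – Simulate the missing experiments.** For each $m$, use the first halves of the samples and fair coin flips to form $\lfloor N/2\rfloor$ labelled draws from $(P^0+P^m)/2$. Regress the indicator of label $m$ on $X$ by averaging over cubes of side $N^{-1/(2n)}$. Call the result $\hat\eta_m$, and set $\hat L_m=\hat\eta_m/(1-\hat\eta_m+1/N)$.

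For $S\subseteq[n]$, give each held-out observational point $X_k$ the weight

$$w_k=\min\Big\{\prod_{m\in S}\hat L_m(X_k),\ c\Big\},$$

where $c\le\infty$ is the largest value for which the average weight is at most one. Estimate $\phi^S\triangleq\phi_{P^S}$ by the average of $w_ke^{\mathrm it^\top X_k}$.

**Step B – Pilot estimate.** Let $\hat H_0$ minimize over $\mathcal B$ the empirical version of

$$\Gamma(H)=\Big\|\phi^{[n]}(H^\top t)-\prod_j\phi^{[n]}(t_jh_j)\Big\|+\sum_m\big\|(\phi^{[n]\setminus\{m\}}-\phi^{[n]})(H^\top t-t_mh_m)\big\|.$$

**Step C – Impose unweighted constraints.** Put $Y=HX$, and let $\mathbb E_m$ denote expectation under $P^m$. For $m\in[n]$ and $S\subseteq[n]\setminus\{m\}$, define

$$
\begin{aligned}
I_{m,S}(H)&=\big\|\mathbb E_me^{\mathrm i(s^\top Y_S+tY_m)}-\mathbb E_me^{\mathrm is^\top Y_S}\;\mathbb E_me^{\mathrm itY_m}\big\|,\\
J_{m,S}(H)&=\big\|(\mathbb E_0-\mathbb E_m)\,e^{\mathrm is^\top Y_S}\big\|,\\
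K_{m,S}(H)&=\big\|(\mathbb E_0-\mathbb E_m)\,Y_me^{\mathrm is^\top Y_S}\big\|.
\end{aligned}
$$

These are estimated by plain sample averages. For an order $\pi$, let $D_\pi$ be the sum over $m$ of $I_{m,S}+J_{m,S}$, with $S$ the set of predecessors of $m$ in $\pi$. Let $\hat H_1$ be a point of

$$\{H\in\mathcal B:\ \min_\pi\hat D_\pi(H)\le N^{-1/3}\}$$

closest to $\hat H_0$. If this set is empty, take $\hat H_1=\hat H_0$.

**Step D – Refine.** Keep those statistics $\hat I_{m,S},\hat J_{m,S},\hat K_{m,S}$ whose value at $\hat H_1$ is at most $1/\log N$. Let $\hat H$ minimize their sum over the points of $\mathcal B$ within distance $1/\log N$ of $\hat H_1$.

**Step E – Edge strengths.** For $j\ne m$, let $\psi$ be the estimate of $\phi^{[n]\setminus\{m\}}$ and set

$$\hat\theta_{jm}=\big\|\psi(\hat H^\top t)-\psi(t_j\hat h_j)\,\psi(\hat H^\top t-t_j\hat h_j)\big\|.$$

The likelihood ratios may be learned very slowly. In estimating the representation, they serve only to locate the correct solution of the unweighted constraints, and those constraints determine the rate.

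## 7 Identifiability Results

### 7.1 Identification of Arbitrary Latent Variables

**Theorem 1 (Identifiability).** Let a model satisfy Assumptions 1 and 2. Let any other model of Section 3, with latent variables $Z'$, generate the same laws $P^0,\dots,P^n$. Then:

1. $Z_i'=C_iZ_i$ for every $i$, with $C_i$ an invertible matrix.
2. The two DAGs are equal. The mechanisms and interventions agree almost surely under this change of coordinates.

For scalar nodes, the first conclusion needs only $P^i\ll P^0$ and $P^i\neq P^0$ for all $i$.

*Proof.* See Appendix B.1.

A vector node may stand for a group of variables that are intervened together. Thus the theorem also applies to unknown multi-node targets that partition the variables, provided the graph between the groups is acyclic.

### 7.2 Guarantees for the Algorithms

**Theorem 2 (Recovery from Scores).** Suppose the nodes are scalar, all $p_i$ and $q_i$ have positive $C^2$ densities, and $P^i\ne P^0$ for all $i$. Then every run of the algorithm in Section 6.1 completes. It returns $\mathcal G$ and the columns of $T$ up to scaling.

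*Proof.* See Appendix B.2.

**Theorem 3 (Recovery from Samples).** Suppose the nodes are scalar and Assumptions 1 and 2 hold.

1. $\operatorname{dist}(\hat H,\mathcal B_\star)\to0$ in probability. Each $\hat\theta_{jm}$ converges in probability to a constant, which is positive exactly when $j\in\mathrm{pa}(m)$.
2. Suppose also that $X$ has finite fourth moments in every environment, and that the following condition holds.

   **(G)** If $q_i$ is Gaussian, then the mean and variance of $p_i(\cdot\mid Z_{\mathrm{pa}(i)})$ are not both almost surely equal to those of $q_i$.

   Then $\operatorname{dist}(\hat H,\mathcal B_\star)=O_P(N^{-1/2})$. With probability tending to one, the orders satisfying $\hat D_\pi(\hat H)\le1/\log N$ are exactly the causal orders of $\mathcal G$.

*Proof.* See Appendix B.3.

Condition (G) holds automatically at every non-root node of an additive noise model. At a root, it fails only if the intervention replaces a non-Gaussian law by the Gaussian with the same mean and variance.

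## 8 Conclusion and Future Work

The score differences of $n$ hard interventions add up to an ICA model, and the sums that omit one difference remove its ambiguities. As a result, linear CRL from hard interventions needs no regularity of the mechanisms and no restriction to scalar variables.

Several questions remain open. Theorem 3 holds for each fixed model and gives no uniform finite-sample bound. Its estimator enumerates orders, so it is not computationally efficient. It gives no rate for the edge strengths, so deciding transitive edges requires a threshold below the weakest edge. We also do not know whether (G) is needed for the rate.

Finally, Lemma 1 holds for any injective measurable mixing. It therefore supplies a non-linear ICA model for every class of mixing functions, and it would be useful to know which classes admit an analogue of Lemma 3.

## Appendix A Proofs of Summed Score Properties

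Since $T$ is injective, we regard each $P^S$ as a law of $Z$ when convenient.

### A.1 Proof of Lemma 1

Let $\lambda_i(z_{\le i})$ be the density of the marginal $P^i_{\le i}$ with respect to $P^0_{\le i}$. The two environments use the same kernels after node $i$, so $L_i=\lambda_i$ almost surely. They also have the same marginal on $Z_{<i}$. By uniqueness of conditional laws,

$$q_i(dz_i)=\lambda_i(z_{<i},z_i)\,p_i(dz_i\mid z_{\mathrm{pa}(i)})\quad\text{for }P^0\text{-almost every }z_{<i}. \tag{2}$$

We show by induction on $k$ that

$$dP^S_{\le k}=\prod_{i\in S,\,i\le k}\lambda_i\;dP^0_{\le k}.$$

If $k\notin S$, both sides are extended by the same kernel $p_k$. If $k\in S$, the induction hypothesis gives $P^S_{<k}\ll P^0_{<k}$. Hence (2) holds $P^S_{<k}$-almost surely and supplies the factor $\lambda_k$. ∎

### A.2 Proof of Lemma 2

Under Assumption 1, $0<L_i<\infty$ almost surely. The formula for $p_i$ follows from (2). By Lemma 1, $Q$ and $P^0$ have the same null sets, and $L_i^{-1}$ is the density of $P^{[n]\setminus\{i\}}$ with respect to the product law $Q$.

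Under both of these laws, $Z_j\sim q_j$. So the density is free of $z_j$ exactly when $Z_j$ is independent of $Z_{-j}$. This proves that statements 2 and 3 are equivalent.

If $j\notin\mathrm{pa}(i)$, then $j$ is an isolated node once all nodes except $i$ are intervened, which gives statement 3. Conversely, suppose $L_i$ is free of a parent $z_j$. Then $p_i$ agrees almost surely with its average over $z_j\sim q_j$. That kernel ignores $j$, contrary to our convention on edges. ∎

### A.3 Proof of Lemma 3

Write $\phi=\phi_Q$.

**Step 1: One inner product makes both decompositions orthogonal.** Let $\xi$ be the difference of two independent draws from $Q$, and put

$$\kappa(t)=\mathbb E\min\{1,|t^\top\xi|\}.$$

This function is continuous and non-decreasing along rays. Since $Q$ is full, it vanishes only at $0$. Hence

$$\Omega=\{t:\ \kappa(t)<\min\nolimits_{|u|=1}\kappa(u)\}$$

is a bounded open neighborhood of $0$, and $\Sigma=\int_\Omega tt^\top dt$ is positive definite.

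Let $M$ act as $-1$ on one summand of either decomposition, and as $+1$ on the other summands of that decomposition. Independence gives $|\phi(Mt)|=|\phi(t)|$ for all $t$. The characteristic function of $\xi$ is $|\phi|^2$, so $(Mt)^\top\xi$ and $t^\top\xi$ have the same law. Therefore $M\Omega=\Omega$ and $M\Sigma M^\top=\Sigma$.

Thus $M$ is an isometry for $\langle s,t\rangle=s^\top\Sigma^{-1}t$, and its two eigenspaces are orthogonal. Both decompositions are therefore orthogonal. All complements and projections $\Pi$ below refer to this inner product.

Call a subspace $U$ a *factor* if $\phi(t)=\phi(\Pi_Ut)\,\phi(\Pi_{U^\perp}t)$ for all $t$. Any sum of summands from one decomposition is a factor.

**Step 2: The intersection of two factors $U,V$ is a factor.** Fix $f\in U\cap V$ and let $\Delta(r)=\phi(f+r)-\phi(f)\phi(r)$. Since $U$ is a factor,

$$\Delta(r)=\Delta(\Pi_Ur)\,\phi(\Pi_{U^\perp}r).$$

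So $|\Delta(r)|\le|\Delta(\Pi_Ur)|$, and the same holds for $V$. If $r\perp U\cap V$, the alternating projections $(\Pi_V\Pi_U)^kr$ tend to $0$. By continuity, $|\Delta(r)|\le|\Delta(0)|=0$.

**Step 3: A subspace without zeros.** For factors $U,V$, let $\mathcal R$ be the orthogonal complement of

$$(U\cap V)\oplus(U\cap V^\perp)\oplus(U^\perp\cap V)\oplus(U^\perp\cap V^\perp). \tag{3}$$

The self-adjoint maps $\Pi_U$ and $\Pi_V$ preserve (3), so they preserve $\mathcal R$. We claim that $\phi$ has no zero in $\mathcal R$.

Otherwise, let $t\in\mathcal R$ be a zero of least norm. It is non-zero because $\phi(0)=1$. One of $\Pi_Ut$ and $\Pi_{U^\perp}t$ is also a zero in $\mathcal R$, and by minimality it equals $t$. So $t$ lies in $U$ or $U^\perp$. Likewise, $t$ lies in $V$ or $V^\perp$. Then $t$ belongs to (3), a contradiction.

**Step 4: Induction along the causal order.** Assume $E_j\subseteq E_j'$ for all $j<m$. Set

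$$U=E_{\le m},\qquad V=E'_{-m},\qquad F=U\cap V^\perp=E_{\le m}\cap E'_m.$$

The induction hypothesis gives $E_m'\perp E_{<m}$, so $F=E_m\cap E'_m$. Let $F_0$ be the orthogonal complement of $F$ in $E_m$. By Step 2, $F$ is a factor, so $F$ and $F_0$ are independent.

The orthogonal complement of $\Pi_UV$ in $U$ is $U\cap V^\perp=F$. Hence $\Pi_UV=E_{<m}\oplus F_0$. Take any $u$ in this space, and choose $t\in V$ with $\Pi_Ut=u$. Subtracting from $t$ its projection on $U^\perp\cap V$ preserves both properties. After this subtraction, $t\in(U\cap V)\oplus\mathcal R$, and so $\Pi_{U^\perp}t\in\mathcal R$. By (b) and (a),

$$0=\phi_{\nu_m}(t)=\phi_{\nu_m}(u)\,\phi(\Pi_{U^\perp}t).$$

The last factor is non-zero by Step 3. Thus $\phi_{\nu_m}$ vanishes on $E_{<m}\oplus F_0$. By (c), $F_0=\{0\}$, which means $E_m\subseteq E_m'$.

This inclusion holds for every $m$. Both decompositions have total dimension $d$, so all the inclusions are equalities. ∎

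### A.4 Proof of Proposition 1

**Part 1.** Let $Z_1$ and $Z_2-Z_1$ be independent and uniform on $[0,1]$, with graph $1\to2$. Let $q_1$ be uniform on $[0,1/2]$ and $q_2$ uniform on $[3,4]$. Put $Z'=(Z_1,Z_2-Z_1)$. Then $Z_2'$ lies in $[0,1]$ in environments 0 and 1, and in $[2,4]$ in environment 2.

Give $Z'$ the graph $2\to1$. Let $p_2'$ be uniform on $[0,1]$, let $q_2'$ be the law of $Z_2'$ in environment 2, and let $q_1'=q_1$. For $z_2'<2$, let $p_1'(\cdot\mid z_2')$ be uniform on $[0,1]$. For $z_2'\ge2$, let it be the conditional law in environment 2. This model generates the same three laws.

**Part 2.** Take $Z\in\{1,2,3,4\}^2$. Give probability $3/32$ to each of $(3,3)$ and $(4,4)$, probability $1/32$ to each of $(3,4)$ and $(4,3)$, and probability $1/16$ to every other point. Let $q_1$ and $q_2$ be uniform on $\{1,2\}$. The variables are dependent. Under either orientation of the edge, each intervention leaves the other variable uniform and independent of the target.

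**Part 3.** Let $j\ne i$ be a non-descendant of $i$, and choose a causal order with $j$ before $i$. In every environment, the idle factor $Z_i^a$ has one fixed law and is independent of the predecessors of $i$. It can therefore be generated together with $Z_j$.

Take $(Z_j,Z_i^a)$ and $Z_i^b$ as the new nodes $j$ and $i$. Multiply $p_j$ and $q_j$ by the law of $Z_i^a$. Condition $p_i$ on $Z_i^a$, and replace $q_i$ by its marginal on $Z_i^b$. Update the parent sets accordingly. The chosen order remains causal and all observed laws are unchanged, but $E_i$ has changed. ∎

## Appendix B Proofs of Identifiability Results

### B.1 Proof of Theorem 1

Overlap and the ratios $L_i$ depend only on the observed laws. By Lemma 1, the two models therefore have the same $P^S$ for every $S$. In particular, their decompositions $(E_i)$ and $(E_i')$ are both independent under the same full law $Q$.

We verify the conditions of Lemma 3 for $\nu_m=P^{[n]\setminus\{m\}}-Q$.

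- **(a)** Under both laws, $Z_{>m}$ is independent of $Z_{\le m}$ and has law $\bigotimes_{k>m}q_k$.
- **(b)** Under both laws, $Z'_{-m}$ has law $\bigotimes_{k\ne m}q_k'$.
- **(c)** An independent splitting $E_m=F\oplus F_0$ gives coordinates $(Z_m^a,Z_m^b)$ that are independent under $q_m$, with $Z_m^a$ corresponding to $F_0$. Suppose $\phi_{\nu_m}$ vanishes on $E_{<m}\oplus F_0$. Then $(Z_{<m},Z_m^a)$ has the same distribution under both laws. So $Z_m^a$ has the same law under $p_m$ and $q_m$ for $Q$-almost every parent value. As $P^0\ll Q$, it is an idle factor, contrary to Assumption 2.

Lemma 3 gives the first conclusion. The interventions are the marginals of $Q$, and Lemma 2 expresses the mechanisms and edges through $Q$, the $L_i$ and the $E_i$. This gives the second conclusion.

Now let the nodes be scalar, and assume only $P^i\ll P^0$ and $P^i\ne P^0$. Lemma 1 still applies. For each $m$, choose a maximal set $S\subseteq[n]\setminus\{m\}$ with $P^S\neq P^{S\cup\{m\}}$. One exists because the empty set qualifies. Put $\nu_m=P^S-P^{S\cup\{m\}}$.

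Fix a causal order of each model. In either model, these two laws differ exactly when their marginals on node $m$ and its predecessors differ. Those marginals are unaffected by interventions on later nodes. By maximality, $S$ contains every node that follows $m$ in either order.

The true order now gives (a), and the competing order gives (b). Since $E_m$ is one-dimensional, (c) follows from (a) and $\nu_m\ne0$. Lemma 3 again applies. ∎

### B.2 Proof of Theorem 2

The algorithm commutes with linear changes of coordinates, so take $T=I$. By Lemma 1,

$$\mathcal H(z)=\operatorname{diag}\big(\beta_1(z_1),\dots,\beta_n(z_n)\big),\qquad\beta_k=(\log q_k)''.$$

No $\beta_k$ vanishes identically, because $q_k$ is integrable. Also $\partial_m\log L_m\not\equiv0$, since otherwise the normalization of $p_m$ and $q_m$ would force $L_m\equiv1$.

We show by induction that $\mathcal V=\operatorname{span}\{e_k:k\notin R\}$ and that each extracted column $\hat T_m$ is a multiple of $e_m$.

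**Some index passes.** Let $m$ be the first node outside $R$ in the causal order. All its parents lie in $R$. Hence $\mathcal K_m=\operatorname{span}\{e_k:k\notin R\cup\{m\}\}$ and $e_m\in\mathcal C_m$.

**Every passing index is correct.** Let $m$ pass. Since $e_m\notin\mathcal K_m$, we can write $\mathcal K_m=\{u\in\mathcal V:a^\top u=0\}$ with $a\in\mathcal V$ and $a_m=1$. For $0\neq v\in\mathcal C_m$, the vector $\mathcal H(z)v$ lies in $\mathcal V$ and is orthogonal to $\mathcal K_m$. It is therefore a multiple of $a$:

$$\beta_k(z_k)v_k=a_k\,\beta_m(z_m)v_m\qquad\text{for all }k\notin R\text{ and all }z. \tag{4}$$

If $v_m=0$, then (4) gives $v=0$. So $v_m\ne0$.

Suppose $a_k\ne0$ for some $k\neq m$. Then (4) forces $\beta_m$ to be constant, so $q_m$ is Gaussian. As $L_m$ is constant along $\mathcal K_m$, we can write $L_m^{-1}=g(z_R,a^\top z)$. Normalizing $p_m$ and varying $z_k$ gives

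$$\int g(z_R,\zeta+\tau)\,q_m(\zeta)\,d\zeta=1\qquad\text{for all }\tau\in\mathbb R.$$

The Gaussian location family is complete, by uniqueness of two-sided Laplace transforms. Hence $g\equiv1$, contradicting $P^m\ne P^0$.

Therefore $a=e_m$, and (4) shows that $v$ is a multiple of $e_m$. This completes the induction. Step 3 returns $\mathcal G$ by Lemma 2. ∎

### B.3 Proof of Theorem 3

The sample spans the image of $T$ with probability tending to one, so we may again take $T$ square. Constants $C$ may depend on the model.

**1 – The simulated experiments are consistent.** Histogram regression is universally $L^2$-consistent when the side $h$ of the cubes satisfies $h\to0$ and $Nh^n\to\infty$ (Györfi et al., 2002, Theorem 4.2). The regression function here is $L_m/(1+L_m)$. Thus, at a held-out point, $\hat W_k=\prod_{m\in S}\hat L_m(X_k)$ converges in probability to $W_k=\prod_{m\in S}L_m(X_k)$. By Lemma 1, $\mathbb E_0W_k=1$.

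Fix $\epsilon\in(0,1)$, and choose $c_0$ with $\mathbb E_0\min\{W_k,c_0\}=1-\epsilon$. By bounded convergence, the average of $|\min\{\hat W_k,c_0\}-\min\{W_k,c_0\}|$ tends to zero in probability. So the average of $\min\{\hat W_k,c_0\}$ tends to $1-\epsilon$, and $c\ge c_0$ with probability tending to one.

On that event, the terms $w_k-\min\{\hat W_k,c_0\}$ are non-negative and average at most $\epsilon+o_P(1)$. The same is true of $W_k-\min\{W_k,c_0\}$. Since $\epsilon$ is arbitrary, the average of $|w_k-W_k|$ tends to zero in probability.

The uniform law of large numbers, with integrable envelope $W_k$, now shows that the estimate of $\phi^S$ converges uniformly on compact sets, in probability. The estimate is also bounded by one. Hence $\sup_{\mathcal B}|\hat\Gamma-\Gamma|\to0$ in probability.

**2 – Consistency.** The function $\Gamma$ is continuous on the compact set $\mathcal B$ and vanishes on $\mathcal B_\star$. Conversely, let $\Gamma(H)=0$. The coordinates of $HX$ are then independent and non-degenerate under $Q$, so $H$ is invertible. The remaining terms of $\Gamma$ give condition (b) of Lemma 3 for $E_j'=\mathbb Rh_j$. Conditions (a) and (c) were checked in Appendix B.1. So $H\in\mathcal B_\star$, and $\hat H_0$ is consistent.

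Let $H_\star\in\mathcal B_\star$ and let $\pi$ be a causal order. Then $D_\pi(H_\star)=0$. Empirical characteristic functions have variance at most $1/N$, so $\hat D_\pi(H_\star)=O_P(N^{-1/2})$. Thus all of $\mathcal B_\star$ is feasible in Step C with probability tending to one, which makes $\hat H_1$ consistent.

Step D moves the estimate by at most $1/\log N$, so $\hat H$ is consistent too. The claim about $\hat\theta_{jm}$ follows from part 1 of this proof and Lemma 2. This proves statement 1. We now assume the hypotheses of statement 2.

**3 – $D_\pi(H_\star)=0$ only for causal orders.** Suppose $D_\pi(H_\star)=0$, and let $k$ be last in $\pi$. Under $P^k$, the variable $Z_k\sim q_k$ is independent of all others. So the density $\prod_{i\ne k}L_i^{-1}$ of $P^k$ with respect to $Q$ is free of $z_k$.

The same then holds for the marginal density $\prod_{i\le j,\,i\ne k}L_i^{-1}$ of each $Z_{\le j}$. Taking successive ratios shows that every $L_i$ with $i\neq k$ is free of $z_k$. By Lemma 2, $k$ has no children. Delete $k$ and repeat.

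**4 – Local error bounds.** Let $\Lambda$ be the sum of all statistics $I_{m,S},J_{m,S},K_{m,S}$ that vanish at $H_\star$. We claim that, for $H\in\mathcal B$ near $H_\star$ and every causal order $\pi$,

$$|H-H_\star|\le C\,D_\pi(H)^{2^{-n}},\qquad |H-H_\star|\le C\,\Lambda(H). \tag{5}$$

Relabel so that $\pi=(1,\dots,n)$, and rescale so that $Z=H_\star X$. Write $H=AH_\star$. The rows have unit length, so $|A_{jj}-1|\le\sum_{k\ne j}|A_{jk}|$ near $H_\star$. It therefore suffices to bound the off-diagonal entries. Put

$$\varepsilon_m=\max\{|A_{jk}|:j\ne k,\ \max(j,k)>m\},\qquad\varepsilon_n=0.$$

Fix $m\ge2$, and write $I_m,J_m,K_m$ for the statistics with $S=[m-1]$. Removing the terms in $Z_{>m}$ from $Y_{\le m}$ changes them by $O(\varepsilon_m)$. With $W=Z_{<m}$ and $\zeta=Z_m$, what remains has the form

$$Y_{<m}=B(W+c\zeta),\qquad Y_m=\alpha(\zeta+b^\top W).$$

Here $B$ is near the identity, $\alpha$ is near one, and $b,c$ are small vectors. Setting $\rho=|b|+|c|$, we have $\varepsilon_{m-1}\le\varepsilon_m+C\rho$.

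Let $\tilde I,\tilde J,\tilde K$ be the functions inside the three norms when $B$ is the identity and $\alpha=1$. Let $\|\cdot\|_\circ$ be the $L^2$ norm on a fixed ball. A change of Fourier variables gives $\|\tilde I\|_\circ\le C(I_m+\varepsilon_m)$, and likewise for $\tilde J$ and $\tilde K$.

Define $M_k(s)=(\mathbb E_0-\mathbb E_m)\,\zeta^ke^{\mathrm is^\top W}$. The vector $W$ has the same law in environments $0$ and $m$, and it is independent of $\zeta$ in environment $m$. Taylor expansion therefore gives, uniformly on the ball,

$$
\begin{aligned}
\tilde I(s,t)&=t\,\phi_\zeta(t)\,b^\top\nabla\phi_W(s)+(c^\top s)\,\phi_W(s)\,\phi_\zeta'(t)+O(\rho^2),\\
\tilde J(s)&=\mathrm i(c^\top s)M_1(s)-\tfrac12(c^\top s)^2M_2(s)+O(|c|^3),\\
\tilde K(s)&=M_1(s)+\mathrm i(c^\top s)M_2(s)+O(\rho^2).
\end{aligned}
$$

In the first line, $\phi_W$ and $\phi_\zeta$ are characteristic functions in environment $m$ after centering. Centering changes $\tilde I$ only by a factor of modulus one. The linear parts of $\tilde I$, together with $M_1$ and $M_2$, span a finite-dimensional space of continuous functions. We take the ball large enough that no non-zero member of this space vanishes identically on it.

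If $c=0$ and the linear part of $\tilde I$ vanishes, then $b^\top\nabla\phi_W\equiv0$. Since $W$ is full, $b=0$. Hence, for small $\rho$,

$$|b|\le C(\|\tilde I\|_\circ+|c|). \tag{6}$$

Now $M_k\equiv0$ exactly when the $k$-th conditional moment under $p_m$ almost surely equals that of $q_m$. By (G), one of three cases holds.

- *$q_m$ is not Gaussian.* Suppose the linear part of $\tilde I$ vanishes with $c\neq0$. Fixing $s$ with $(c^\top s)\phi_W(s)\ne0$ gives $\phi_\zeta'(t)=\text{const}\cdot t\phi_\zeta(t)$, which makes $q_m$ Gaussian. So the linear part is injective in $(b,c)$, and $\rho\le C\|\tilde I\|_\circ$.
- *$M_1\not\equiv0$.* Then $|c|\le C\|\tilde J\|_\circ$.
- *$M_1\equiv0$ and $M_2\not\equiv0$.* Then $|c|^2\le C\|\tilde J\|_\circ$ and $|c|\le C(\|\tilde K\|_\circ+\rho^2)$. Moreover $K_m(H_\star)=\|M_1\|=0$, so $K_m$ is a term of $\Lambda$.

Combining these bounds with (6), in every case

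$$\varepsilon_{m-1}\le C(D_\pi+\varepsilon_m)^{1/2},\qquad\varepsilon_{m-1}\le C(\Lambda+\varepsilon_m).$$

Iterating from $m=n$ down to $m=2$ proves (5).

**5 – Uniform sampling error.** Let $\omega(x)$ be the constant $1$ or a coordinate of $x$. Symmetrization and the Rademacher contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), applied to real and imaginary parts, give in each environment

$$\mathbb E\sup_{|t|\le r}\big|(\hat{\mathbb E}_m-\mathbb E_m)\,\omega(X)e^{\mathrm it^\top X}\big|\le C(1+r)\sqrt{\mathbb E_m(1+|X|)^4/N}.$$

Summing over integer radii shows that the supremum over all $t$, weighted by $(1+|t|)^{-3}$, is $O_P(N^{-1/2})$. The Gaussian weight integrates polynomials. So each of $\hat I_{m,S},\hat J_{m,S},\hat K_{m,S}$ is within $O_P(N^{-1/2})$ of its population version, uniformly on $\mathcal B$. The population versions are Lipschitz on $\mathcal B$, because second moments are finite.

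**6 – The rate.** The following statements hold with probability tending to one. Let $H_\star$ be the point of $\mathcal B_\star$ nearest to $\hat H_1$.

By part 5, $D_\pi(\hat H_1)\le2N^{-1/3}$ for some $\pi$. By consistency and part 3, this $\pi$ is causal. The first bound in (5) then gives

$$|\hat H_1-H_\star|\le CN^{-2^{-n}/3}=o(1/\log N).$$

Consequently, Step D keeps exactly the terms of $\Lambda$, and its search region contains $H_\star$. By the second bound in (5),

$$C^{-1}|\hat H-H_\star|\le\Lambda(\hat H)\le\hat\Lambda(H_\star)+O_P(N^{-1/2})=O_P(N^{-1/2}).$$

Finally, $\hat D_\pi(\hat H)=O_P(N^{-1/2})$ for causal orders. For every other order it has a positive limit, by part 3. ∎

## References

- Acartürk, E., Varıcı, B., Shanmugam, K., and Tajer, A. (2024). Sample complexity of interventional causal representation learning. *NeurIPS*.
- Ahuja, K., Mahajan, D., Wang, Y., and Bengio, Y. (2023). Interventional causal representation learning. *ICML*.
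- Billingsley, P. (1966). Convergence of types in $k$-space. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 5.
- Bravo-Hermsdorff, G., Watson, D., Yu, J., Zeitler, J., and Silva, R. (2023). Intervention generalization: A view from factor graph models. *NeurIPS*.
- Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B., and Ravikumar, P. (2023). Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*. arXiv:2306.02235.
- Chen, A. and Bickel, P. J. (2005). Consistent independent component analysis and prewhitening. *IEEE Trans. Signal Processing* 53.
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- Eriksson, J. and Koivunen, V. (2003). Characteristic-function-based independent component analysis. *Signal Processing* 83.
- Gutch, H. W. and Theis, F. J. (2012). Uniqueness of linear factorizations into independent subspaces. *J. Multivariate Analysis* 112.
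- Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Halmos, P. R. (1969). Two subspaces. *Trans. Amer. Math. Soc.* 144.
- Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lee, I., Jin, T., and Aragam, B. (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Lin, J. K. (1997). Factorizing multivariate function classes. *NeurIPS*.
- Lippe, P., Magliacane, S., Löwe, S., Asano, Y. M., Cohen, T., and Gavves, E. (2022). CITRIS: Causal identifiability from temporal intervened sequences. *ICML*.
- Oja, H., Sirkiä, S., and Eriksson, J. (2006). Scatter matrices and independent component analysis. *Austrian J. Statistics* 35.
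- Squires, C., Seigal, A., Bhate, S., and Uhler, C. (2023). Linear causal disentanglement via interventions. *ICML*. arXiv:2211.16467.
- Theis, F. J. (2004). A new concept for separability problems in blind source separation. *Neural Computation* 16.
- Varıcı, B., Acartürk, E., Shanmugam, K., Kumar, A., and Tajer, A. (2023). Score-based causal representation learning with interventions. arXiv:2301.08230.
- Varıcı, B., Acartürk, E., Shanmugam, K., and Tajer, A. (2024). Linear causal representation learning from unknown multi-node interventions. *NeurIPS*. arXiv:2406.05937.
- Varıcı, B., Acartürk, E., Shanmugam, K., Kumar, A., and Tajer, A. (2025). Score-based causal representation learning: Linear and general transformations. *JMLR* 26. arXiv:2402.00849.
- von Kügelgen, J., Besserve, M., Wendong, L., Gresele, L., Kekić, A., Bareinboim, E., Blei, D. M., and Schölkopf, B. (2023). Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*.
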